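# The Value of Foresight in Memory-Bounded Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a one-pass learner must find one relevant feature out of $d$ in each of $k$ randomly interleaved subpopulations, using about $T$ examples from each. Brown, Bun and Smith showed that it needs $\Omega(kd/T)$ bits of memory. We determine how much is saved when the learner knows in advance which subpopulation each example will come from. Without noise, the saving is a factor of $2^{(1+o(1))\sqrt{2\log_2T}}$. With noise, it is $\exp((2+o(1))\sqrt{\Gamma\ln T})$, where $\Gamma$ is an integral of the Rényi divergences of all orders above one. Looking $k$ steps ahead already achieves this exponent, and we also find the exponent for shorter lookahead.

These results follow from a characterization that holds for every arrival process and every kind of forecast. Up to logarithmic factors and the size of the output, an optimal learner keeps a shortlist of features and tests each feature separately.

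## 1 Introduction

Training pipelines often fix the order of their data before training starts. When that order comes from a seeded sampler, the source of each upcoming example is known long before the example is read. Systems already use this knowledge to prefetch data (Dryden et al., 2021). It says nothing about the target function, so it is useless to a learner with unlimited memory. In this paper we ask what it is worth to a learner with limited memory.

Brown, Bun and Smith (2022) provide a natural setting for the question. Their stream has $N=kT$ examples, each with $d$ features and each from a uniformly random one of $k$ subpopulations. They prove that learning takes $\Omega(kd/T)$ bits, and deduce lower bounds for direct sums of dictators, sparse classifiers over quadratic features, and other models. Their proof relies on the learner not knowing when a subpopulation will return. They remark that advance knowledge of the arrivals can lower the information cost, but do not quantify the effect. We know of no later work that does.

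A typical gap between visits to a subpopulation has length about $k$, which suggests that foresight saves only a constant factor. The shortest of its $T$ gaps has length about $k/T$, which suggests a factor of $T$. The answer lies strictly between these guesses.

**A Core Problem with Forecasts.** Fix distributions $P\ne Q$ on a finite alphabet. Each subpopulation has, with probability $1/2$, one hidden relevant feature with law $P$. All other features have law $Q$. After one pass, the learner must distinguish a fresh example from pure noise with constant advantage.

When $Q$ is a fair bit and $P$ is constant, this is essentially the core problem of Brown, Bun and Smith with at most one fixed feature. Taking $P$ to be a biased bit corresponds to dictators with noisy labels. A learner with *lookahead* $W$ can read, free of charge, the subpopulation identifiers of all past examples and of the next $W$ examples.

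**Theorem 1 (Informal, see Theorem 10).** *Let $k,d\ge T^2$ be polynomial in $T$, and let arrivals be uniformly random. For every lookahead $W\ge k$, including knowledge of the whole order, the optimal memory is*
$$
\frac{kd}{T}\exp\left(-(2+o(1))\sqrt{\Gamma\ln T}\right),\qquad \Gamma=\int_0^1(1-u)\,D_{1/u}(P\|Q)\,du,
$$
*where $D_\alpha$ is the Rényi divergence of order $\alpha$. In the noiseless case, lookahead $k/2^b$ with $b=\Theta(\sqrt{\log T})$ saves a factor $2^{(1+o(1))\phi}$, where*
$$
\phi=\begin{cases}\sqrt{2\log_2T-b^2}&\text{if } b^2\le\log_2T,\\ (\log_2T)/b&\text{otherwise.}\end{cases}
$$

The noiseless upper bound has a simple explanation. A learner that eliminates inconsistent features holds about $d2^{-l}$ candidates after $l$ examples. It should therefore begin at a burst whose successive gaps are at most $k2^{-r},k2^{1-r},\dots,k/2$. During each of these gaps, the product of memory and time is about $kd2^{-r}$. Such a burst has probability roughly $2^{-r^2/2}$, so $T$ arrivals contain one with $r\approx\sqrt{2\log_2T}$.

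**Arbitrary Arrival Processes.** The matching lower bound comes from a general fact. A *plan* specifies when to put a feature on a shortlist and when to drop it, using only the forecast and that feature's own values. Its *gain* is the probability that it retains a relevant feature. Its *load* is the peak expected number of shortlist entries for irrelevant features, divided by $d$.

**Theorem 2 (Informal, see Theorems 9 and 13).** *Fix any arrival process and any forecasts. A learner with $S$ bits and constant advantage yields a plan with constant gain and load $\tilde O(S/d)$. A plan with constant gain and load $\lambda$ yields a learner with constant advantage and $\tilde O(d\lambda+k)$ bits, given logarithmically many extra examples per subpopulation at the end of the stream.*

Arrivals may be nonuniform, correlated or deterministic, and forecasts may be partial or unreliable. In each case, determining the memory reduces to a scheduling problem.

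**Discussion.** The constant $\Gamma$ is larger than ordinary sequential testing would suggest. A test that usually retains the relevant feature discards irrelevant ones at exponential rate at most $\mathrm{KL}(P\|Q)$, which would give $\mathrm{KL}(P\|Q)/2$ in place of $\Gamma$. The true constant is strictly larger unless $P/Q$ is constant on the support of $P$. The optimal plan demands unusually strong evidence early in a burst. It loses the relevant feature on most attempts and tries again later.

Foresight helps because sampling with replacement creates bursts. If subpopulations are instead reshuffled in rounds, the $\Omega(kd/T)$ bound holds even when the whole order is known (Remark 12).

A first pass over the data also supplies foresight for a second. Brown, Bun and Smith suggested that $a$ passes over $N$ examples should be no more useful than $aN$ fresh examples. On their core problem, two passes can be worth $N\cdot2^{(1-o(1))\sqrt{2\log_2T}}$ fresh examples (Corollary 14).

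Our upper bounds concern the planted distributions described above. We do not claim matching distribution-free learners, and we do not restrict computation time.

**Techniques.** The obstacle to a lower bound is that information about one feature can be carried across several gaps, at a cost that decreases as evidence accumulates. We cut the feature's history into blocks and charge for information only at the end of each block. With noise, the right cuts depend on the feature's values, including its future values. Section 4 gives an inequality that permits such cuts.

Section 5 finds the cuts by duality. We put prices on memory at different times and choose the most profitable plan. Its optimality is exactly Hall's condition for assigning cuts to all the histories it rejects. If the plan has small gain, those cuts show that every learner with little memory fails. Section 6 then bounds the load of any plan under uniform arrivals. Its main tool is an iterated Hölder inequality, which produces the Rényi divergences.

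## 2 Related Work

**Interleaved Streams.** The closest work is Brown, Bun and Smith (2022). We take from it the problem, the use of subpopulations with no relevant feature, and the observation that an unannounced gap effectively has length $k$. Its information measure comes from Braverman, Garg and Woodruff (2020), who analyze interleaved coin problems on fixed "good" arrival sequences. Lemma 7 is a form of their accounting argument. Shamir (2014) and Steinhardt and Duchi (2015) give earlier memory bounds for finding relevant features in a single population.

**Information under the Null Distribution.** Jayram (2009) and Braverman et al. (2016) bound distinguishing advantage by a sum of local information terms. Garg, Hastings, Pabbaraju and Sharan (2026) generalize the latter inequality and apply it to planted structures. Lemma 6 belongs to this family; we prove it using the posterior process considered by Brown, Bun and Smith. Our contribution here is to choose the blocks separately for each history, through a flow that is dual to an algorithm.

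**Multiple Passes.** Braverman et al. (2024) develop multi-pass information cost. Li, Wang and Zhang (2025) announce the bounds of Brown, Bun and Smith for multiple passes, in $\tilde\Omega$ notation, with $N$ multiplied by the number of passes. Corollary 14 shows that any such bound for the core problem must lose a factor $2^{\Omega(\sqrt{\log T})}$ for some polynomially related $k,d,T$. This exceeds every polylogarithm. We have not checked which parameter ranges their formal statements cover, and we do not use their results.

**Scheduling and Sequential Testing.** Advance knowledge of requests is a classical resource in caching (Belady, 1966). Chen, Papadimitriou and Peng (2022) prove memory bounds when related learning tasks arrive consecutively. Repeatedly discarding unpromising coordinates is standard in adaptive sensing (Haupt, Castro and Nowak, 2011; Malloy and Nowak, 2014), where the cost is the number of measurements.

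## 3 Task Definitions

Throughout, $P\ne Q$ are fixed distributions on a finite set $\Sigma$, the distribution $Q$ has full support, and $L=P/Q$. Constants may depend on $P$ and $Q$. On strings, $P$ and $Q$ denote product measures. Information is measured in nats. We assume $k\le N$ and $S\ge1$.

**Definition 3 (Arrivals).** An *arrival process* is a finite random variable $\omega$ that determines a sequence $s\in[k]^N$ and *forecasts* $\omega_1,\dots,\omega_N=\omega$. Each $\omega_t$ determines the earlier forecasts and $s_1,\dots,s_t$. We also fix the law of an independent test index $J\in[k]$.

In the *uniform process with lookahead $W$*, the sequence $\omega=s$ and the index $J$ are uniform, and $\omega_t=(s_1,\dots,s_{\min(N,t+W)})$.

**Definition 4 (Core Problem).** Draw $F_1,\dots,F_k$ independently of each other and of $(\omega,J)$. Each $F_j$ is $0$ with probability $1/2$ and otherwise uniform in $[d]$. An example from subpopulation $j$ has $d$ independent coordinates. Coordinate $F_j$, if there is one, has law $P$, and the others have law $Q$.

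At time $t$ the learner receives a fresh example $X_t$ from subpopulation $s_t$ and computes a state $M_t\in\{0,1\}^S$ from $(t,M_{t-1},X_t,\omega_t)$. At the end it uses $(M_N,\omega)$ to choose a test $f:[k]\times\Sigma^d\to\{0,1\}$. Its *advantage* is
$$\mathbb E[f(J,Y)-f(J,Y')],$$
where $Y$ is a fresh example from subpopulation $J$ and $Y'\sim Q^d$.

The largest possible advantage is $\mathrm{TV}(P,Q)/2$. Since advantage is an average, we may fix a learner's random choices and assume it is deterministic.

**Definition 5 (Plans).** Fix a *depth* $m\ge1$.

1. A *history* is a triple $\xi=(j,\omega,x)$ with $x\in\Sigma^N$. It describes a feature that takes the value $x_t$ whenever $s_t=j$. Let $\mathbf P$ be the law of $(J,\omega,x)$ for an independent $x\sim P^N$.
2. Suppose $s_a=j$, $a\le t\le N$, and $j$ arrives at most $m$ times in $[a,t]$. The *view* of $\xi$ from $a$ at time $t$ is $(a,t,\omega_t,z)$, where $z$ lists the values of $x$ at those arrivals.
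3. A *pure plan* is a set $V$ of views such that, whenever it contains a view of a history, it contains that history's earlier views from the same start. The *filter* started at $a$ is *alive* while its view is in $V$. The plan *accepts* $\xi$ if, for some arrival $a$ of $j$, all views of $\xi$ from $a$ lie in $V$.
4. For a pure plan and each possible value $w$ of $\omega_t$, set
$$
\mathrm{gain}(V)=\mathbf P(V\text{ accepts}),\qquad \mathrm{load}_V(t,w)=\sum_{a,z:\ (a,t,w,z)\in V}Q(z).
$$

A *plan* is a distribution over pure plans. Its gain is $\mathbb E_V\,\mathrm{gain}(V)$, and its load is $\max_{t,w}\mathbb E_V\,\mathrm{load}_V(t,w)$.

## 4 A Lower Bound for a Single Feature

Fix a deterministic learner, a feature $i\in[d]$ and a history $\xi=(j,\omega,x)$. Given $\omega$ and a value of $F$ with $F_j=0$, compare two executions. The *null* execution is the ordinary one. In the *overwritten* execution, $X_{t,i}$ is replaced by $x_t$ at every arrival of $j$. Let $\Delta_i(\xi)$ be the total variation distance between their final states, averaged over $F$ conditioned on $F_j=0$.

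For a view $v=(a,t,w,z)$, let $j=s_a$ and let $Z$ list the entries $X_{u,i}$ at the arrivals $u\in[a,t]$ of $j$. Define
$$
H_i(v)=\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(M_t\mid M_{a-1},F,Z=z)\,\Big\|\,\mathrm{Law}(M_t\mid M_{a-1},F)\Big).
$$
Everything here is conditioned on $\omega_t=w$ and $F_j=0$, and the expectation is over $(F,M_{a-1})$ in the null execution. Later forecasts do not affect these laws.

**Lemma 6.** *Let $v_1,\dots,v_n$ be views of $\xi=(j,\omega,x)$ whose time intervals are disjoint and cover all arrivals of $j$. Then $\Delta_i(\xi)^2\le4\sum_lH_i(v_l)$.*

*Proof.* Fix $F$. Observe the state just before each interval, at the end of each interval, and at time $N$. In both executions these observations form a Markov chain. The transition kernels differ only across the intervals. Since $Q$ has full support, the overwritten kernels are absolutely continuous with respect to the null kernels.

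Let $\Lambda$ be the likelihood ratio of the observations so far, and let $r$ be that of the next transition. We have the identity
$$
\frac1{1+\Lambda r}-\frac1{1+\Lambda}+\frac{\Lambda(r-1)}{(1+\Lambda)^2}
=\frac{\Lambda^2(r-1)^2}{(1+\Lambda)^2(1+\Lambda r)}. \tag{1}
$$
The right side is at most $(r-1)^2/(1+r)$. By Taylor's theorem this is at most $2(r\ln r-r+1)$. Under the null, $r$ has conditional mean one. Thus each transition increases $\mathbb E[1/(1+\Lambda)]$ by at most twice its KL divergence, averaged over the null starting state.

For the final ratio $\Lambda_*$, apply (1) with $\Lambda=1$ and $r=\Lambda_*$. By Cauchy–Schwarz,
$$
\mathbb E\frac1{1+\Lambda_*}-\frac12=\mathbb E\frac{(\Lambda_*-1)^2}{4(1+\Lambda_*)}\ge\frac{(\mathbb E|\Lambda_*-1|)^2}{8}.
$$
This is half the squared total variation distance between the two observation sequences, which include $M_N$. Averaging over $F$ and applying Jensen's inequality finishes the proof. ∎

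The lemma holds separately for each history, so the intervals may depend on all of $\xi$. We next bound the quantities $H_i$ by the memory.

**Lemma 7.** *For every $(t,w)$, we have $\sum_{i}\sum_{a,z}Q(z)H_i(a,t,w,z)\le2mS$, where the inner sum ranges over views.*

*Proof.* Condition on $\omega_t=w$ and on $F$, so that the entries $X_{u,i}$ are independent. Order them first by time and then by feature. Let $X_{<(u,i)}$ denote the entries preceding $X_{u,i}$, and put
$$
c_{j,i}(F)=\sum_{u\le t:\ s_u=j}I(M_t;X_{u,i}\mid X_{<(u,i)}).
$$
The chain rule gives $\sum_{j,i}c_{j,i}(F)\le H(M_t)\le S$.

Fix $a$ with $s_a=j$, and expand $I(M_t;Z\mid M_{a-1})$ by the chain rule. The term for $X_{u,i}$ conditions on a function of $X_{<(u,i)}$. Since $X_{<(u,i)}$ is independent of $X_{u,i}$, conditioning on all of it can only increase that term. Hence
$$
\sum_zQ(z)H_i(a,t,w,z)\le\mathbb E[c_{j,i}(F)\mid F_j=0]\le2\,\mathbb E\,c_{j,i}(F).
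$$
For each $j$, at most $m$ starts $a$ have a view at time $t$. Sum over $a$ and $i$. ∎

**Lemma 8.** *The learner's advantage is at most $\mathbb E_{i\in[d]}\mathbb E_{\xi\sim\mathbf P}\Delta_i(\xi)+O(d^{-1/2})$.*

*Proof.* Condition on $J=j$, on $\omega$, and on all of $F$ except $F_j$. The case $F_j=0$ contributes nothing.

Let $P_i$ be the law of an example with relevant feature $i$. When $F_j=i$, the advantage is the mean of $\mathbb E_{P_i}f(j,\cdot)-\mathbb E_{Q^d}f(j,\cdot)$, a function of $M_N$ with values in $[-1,1]$. The law of $M_N$ is the overwritten law, averaged over $x\sim P^N$. Replacing it with the null law changes the mean by at most twice the average total variation distance.

The null law does not depend on $i$. After averaging over $i$, the remaining advantage is therefore at most
$$
\mathrm{TV}\Big(\frac1d\sum_iP_i,\,Q^d\Big)=\frac12\,\mathbb E_{Y\sim Q^d}\Big|\frac1d\sum_iL(Y_i)-1\Big|=O(d^{-1/2}).
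$$
Multiply by $\Pr[F_j\ne0]=1/2$ and remove the conditioning. ∎

## 5 A Lower Bound for Every Arrival Process

**Theorem 9.** *There is a constant $C$ with the following property. Suppose $d\ge C/\delta^2$ and an $S$-bit learner has advantage $\delta>0$ on some arrival process. Then, for every $m\ge1$, that process has a plan of depth $m$ with*
$$
\text{gain at least }\frac\delta4\qquad\text{and load at most }\frac{256\,mS}{\delta^2d}.
$$

*Proof.* Put $\theta=128mS/(\delta^2d)$. Fix a probability distribution $\pi$ on pairs $(t,w)$. Give the view $v=(a,t,w,z)$ the price $\pi(v)=\pi(t,w)Q(z)$, so that the total price of a pure plan is $\pi(V)=\mathbb E_\pi\,\mathrm{load}_V(t,w)$. Choose $V$ to maximize
$$\mathrm{gain}(V)-\pi(V)/\theta.$$
We first show that $\mathrm{gain}(V)\ge\delta/2$.

*Assigning views.* For each time $a$, let $U_a$ be the set of rejected histories $(j,\omega,x)$ with $s_a=j$. For $B\subseteq U_a$, let $V_a(B)$ be the set of all their views from $a$. The pure plan $V\cup V_a(B)$ accepts everything in $B$, as well as everything $V$ accepts. The optimality of $V$ gives
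$$
\mathbf P(B)\le\pi(V_a(B))/\theta.
$$
This is Hall's condition for a bipartite flow in which history $\xi\in U_a$ supplies $\mathbf P(\xi)$, view $v$ has capacity $\pi(v)/\theta$, and each history is joined to its own views from $a$. By max-flow min-cut, we can assign to each $\xi\in U_a$ a random one of these views, $v_a(\xi)$, such that
$$
\Pr_{\xi\sim\mathbf P}[\xi\in U_a,\ v_a(\xi)=v]\le\pi(v)/\theta\quad\text{for every }v. \tag{2}
$$

*Cutting histories.* Take a rejected history and draw $v_a(\xi)$ for each of its arrivals $a$. Select the view assigned to its first arrival. Then select the view assigned to the first arrival not yet covered, and continue in this way. The selected views satisfy the hypothesis of Lemma 6. Adding the nonnegative terms for the unselected views gives
$$
\Delta_i(\xi)^2\le4\sum_{a:\ \xi\in U_a}H_i(v_a(\xi)).
$$
By (2) and Lemma 7,
$$
\mathbb E_i\,\mathbb E_\xi\big[\mathbf 1\{\xi\text{ rejected}\}\,\Delta_i(\xi)^2\big]\le\frac4{\theta d}\sum_i\sum_v\pi(v)H_i(v)\le\frac{8mS}{\theta d}=\frac{\delta^2}{16}.
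$$
On accepted histories we use $\Delta_i\le1$. Lemma 8 and Cauchy–Schwarz give $\delta\le\mathrm{gain}(V)+\delta/4+O(d^{-1/2})$. For large enough $C$, it follows that $\mathrm{gain}(V)\ge\delta/2$.

*Removing the prices.* Comparing $V$ with the empty plan shows that $\pi(V)\le\theta\,\mathrm{gain}(V)$. So for every $\pi$, some pure plan satisfies
$$\mathrm{gain}(V)-\pi(V)/(2\theta)\ge\delta/4.$$
By the minimax theorem for finite games, there is one distribution over pure plans with
$$\mathbb E\,\mathrm{gain}(V)-\mathbb E\,\mathrm{load}_V(t,w)/(2\theta)\ge\delta/4$$
for every $(t,w)$. Its gain is at least $\delta/4$, and its load is at most $2\theta$. ∎

## 6 A Lower Bound for Uniform Arrivals

For $u\in[0,1]$, let $\psi(u)=\ln\|L\|_{1/u}$, where the norm is taken under $Q$. Equivalently, $\psi(u)=(1-u)D_{1/u}(P\|Q)$. This function is continuous and strictly decreasing, with $\psi(1)=0$. Define $\Psi(\zeta)=\int_0^\zeta\psi(u)\,du$ and
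$$
\Phi(\beta)=\inf\Big\{\frac1\nu+\nu\Psi(\zeta)\ :\ \nu>0,\ \zeta\in[0,1],\ \nu\psi(\zeta)\le\beta\Big\}. \tag{3}
$$
When $\beta=0$ the constraint forces $\zeta=1$, so $\Phi(0)=2\sqrt\Gamma$. In the noiseless case $\psi(u)=(1-u)\ln2$. Direct minimization then gives $\Phi(\beta)=\sqrt{2\ln2-\beta^2}$ for $\beta^2\le\ln2$, and $\Phi(\beta)=(\ln2)/\beta$ otherwise.

**Theorem 10.** *Fix $\beta\ge0$ and $0<\delta<\mathrm{TV}(P,Q)/2$. Let $T=N/k\to\infty$, with $k,d\ge T^2$ and $\ln(kd)=(\ln T)^{O(1)}$. Write $h=\sqrt{\ln T}$. Let $W=\lfloor ke^{-\beta h}\rfloor$ if $\beta>0$, and let $W\ge k$ be arbitrary if $\beta=0$. The least memory that achieves advantage $\delta$ on the uniform process with lookahead $W$ is*
$$
\frac{kd}{T}\exp\big(-(\Phi(\beta)+o(1))\,h\big).
$$

We prove the lower bound here and the upper bound in Appendix B. The first step limits how quickly a filter can discard irrelevant features.

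**Lemma 11.** *Let $A\subseteq\Sigma^r$, and let $A_l$ be its set of length-$l$ prefixes. Let $\alpha_1,\dots,\alpha_r\ge0$ sum to one, and put $u_l=\alpha_1+\dots+\alpha_l$, with $u_0=0$. Then*
$$
P(A)\le\prod_{l=1}^re^{\psi(u_{l-1})}\,Q(A_l)^{\alpha_l}.
$$

*Proof.* For $z\in\Sigma^n$ and $l\ge n$, let $f_l(z)$ be the $Q$-probability that the first $l$ symbols lie in $A_l$, given that the first $n$ are $z$. We show by downward induction on $n$ that
$$
P(A\mid z)\le\prod_{l>n}e^{\psi(u_{l-1})}f_l(z)^{\alpha_l},
$$
with the convention $0^0=1$. For $n=r$ the right side is one.

Suppose the claim holds for some $n\ge1$. We may insert the factor $f_n(z)^{\alpha_n}$ on the right, because $f_n(z)=1$ whenever the left side is positive. Multiply by $L(z_n)$ and average over $z_n\sim Q$. Hölder's inequality with reciprocal exponents $u_{n-1},\alpha_n,\dots,\alpha_r$, which sum to one, gives the claim for $n-1$. The case $n=0$ is the lemma. ∎

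*Proof of the lower bound in Theorem 10.* Fix $(\nu,\zeta)$ feasible in (3) and $\varepsilon\in(0,1)$. Put $n=\nu h$. Choose depth $m=\lceil n\rceil$ if $\beta=0$, and $m=\lceil2h/\beta\rceil$ otherwise. Consider a plan of this depth with gain at least $\delta/4$ and load $\lambda$.

*Charging for gaps.* Let $\lambda_{j,t}$ be the part of $\mathrm{load}_V(t,\omega_t)$ that comes from starts $a$ with $s_a=j$. Define
$$
\mathcal C=\sum_{t\le N}\sum_j\lambda_{j,t}\;+\;k\sum_{t<N-W}\lambda_{s_{t+W+1},\,t}\;+\;k\sum_j\lambda_{j,N}.
$$
The identifier $s_{t+W+1}$ is uniform and independent of $(V,\omega_t)$. Hence
$$\mathbb E\,\mathcal C\le(2N+k)\lambda\le3N\lambda. \tag{4}$$

Fix $V$, $\omega$ and a start $a$. Let $a=t_1<t_2<\cdots$ be the arrivals of $j=s_a$ from time $a$ on. Call gap $l$ *short* if $t_{l+1}$ exists and $g_l=t_{l+1}-t_l\le\min(W,k)$. Put $y_l=\ln(k/g_l)$ for short gaps and $y_l=0$ for all other $l$. Every short gap has $y_l\ge\beta h$.

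Let $A$ be the set of symbol strings on which the filter started at $a$ stays alive through its last view, and let $p_a=P(A)$. If $l\le m$ and $t_l$ exists, the filter is alive throughout gap $l$ with $Q$-probability at least $Q(A_l)$. Its contribution $\mathcal C_a$ to $\mathcal C$ therefore satisfies
$$
\mathcal C_a\ge ke^{-y_l}Q(A_l). \tag{5}
$$
For a short gap or a gap longer than $k$, this follows from the first sum in $\mathcal C$. For a gap longer than $W$, use the second sum at $t=t_{l+1}-W-1$. If $t_l$ is the last arrival, use the third sum.

*Excluding extreme bursts.* Call $j$ *typical* if $y_1+\dots+y_m\le(1+\varepsilon)h^2$ from each of its arrivals. If we extend $s$ to an infinite uniform sequence, the gaps are independent and satisfy $\Pr[\ln(k/g_l)>y]\le e^{-y}$. Fix $\alpha$ with $1/(1+\varepsilon)<\alpha<1$. Markov's inequality and a union bound over starts give
$$
\Pr[j\text{ is not typical}]\le\frac Nk\,(1-\alpha)^{-m}\,T^{-\alpha(1+\varepsilon)}=o(1),
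$$
since $m=O(h)$.

*Bounding one filter.* Let $j$ be typical, and put $u_l=\min(l/n,\zeta)$. Let $r\ge1$ be the first index for which gap $r$ is not short or $u_r=1$. Then $t_r$ exists. Moreover $r\le m$: for $\beta=0$ we have $u_m=1$, and for $\beta>0$ a run of $m$ short gaps would contradict typicality.

Set $\alpha_l=u_l-u_{l-1}$ for $l<r$, and $\alpha_r=1-u_{r-1}$. Take the geometric mean of (5) with these weights and apply Lemma 11 to $A_r$. We obtain
$$
\mathcal C_a\ge kp_a\exp\Big(-\sum_{l=1}^r\alpha_ly_l-\sum_{l=0}^{r-1}\psi(u_l)\Big).
$$
If $1\le l<r$ and $u_{l-1}=\zeta$, then $\alpha_l=0$ and $\psi(u_l)=\psi(\zeta)\le\beta h/n\le y_l/n$. For every other $l\in[r]$ we have $\alpha_ly_l\le y_l/n$. Since $\psi$ is decreasing, the remaining $\psi$ terms sum to at most $n\Psi(\zeta)+2\psi(0)$. Thus $\mathcal C_a\ge kp_ae^{-G}$, where
$$
G=\Big(\frac{1+\varepsilon}\nu+\nu\Psi(\zeta)\Big)h+2\psi(0).
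$$

*Summing over filters.* By a union bound, the sum of $p_a$ over the arrivals of $j$ is at least the probability that the plan accepts a history of $j$, given $V$ and $\omega$. Summing over typical $j$ and using (4),
$$3N\lambda\ge k^2e^{-G}(\delta/4-o(1)).$$
Theorem 9 now gives $S=\Omega(kde^{-G}/(mT))$. Finally, let $\varepsilon\to0$ and take the infimum over $(\nu,\zeta)$. ∎

**Remark 12.** With $W=0$ and $m=1$ no gap is short, so (5) gives $\mathcal C_a\ge kp_a/\|L\|_\infty$. This recovers the $\Omega(kd/T)$ bound of Brown, Bun and Smith.

The same bound holds with full foresight if the stream consists of $T$ rounds, each a permutation of $[k]$, and $J$ is uniform. Take $m=2$ and omit the middle sum from $\mathcal C$. Any two consecutive gaps have total length greater than $k$, and the last sum handles the end of the stream. Hence $\mathcal C_a\ge kp_a/\|L\|_\infty^2$.

## Appendix A. An Upper Bound for Every Arrival Process

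**Theorem 13.** *Let $m\ge C_0\ln(Nd)$ for a sufficiently large constant $C_0$, and consider a plan of depth $m$, gain $\gamma$ and load $\lambda$. If the stream is followed by $m$ further examples from each subpopulation, there is a learner with memory $O(m(d\lambda+k+\ln N))$ and advantage at least $(\gamma-2/N)\,\mathrm{TV}(P,Q)/2$. The extra examples are unnecessary if $\gamma$ counts only acceptances by filters that read $m$ symbols.*

*Proof.* Apply Hoeffding's inequality to the frequency of a symbol on which $P$ and $Q$ differ. This gives a set $\mathcal G\subseteq\Sigma^m$ for which both $Q(\mathcal G)$ and $1-P(\mathcal G)$ are at most $(Nd)^{-2}$.

Each pair $(j,i)$ independently draws a pure plan and runs its filters for subpopulation $j$ on feature $i$. These draws are eventually fixed by averaging, so they take no memory. A pair with a live filter has a record containing its name, which of its last $m$ starts are alive, and its symbols since the earliest live start. A record takes $O(m)$ bits.

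When a live filter reads its $m$th symbol and its string lies in $\mathcal G$, set $\hat F_j=i$. After time $N$, start no new filters, and keep those still alive until they have read $m$ symbols.

Condition on $\omega$ and $F$. At most $k$ records belong to relevant features. At each time $t\le N$, the number $Y$ of other records is a sum of independent indicators with mean at most $d\lambda$. Therefore $\mathbb E e^Y\le e^{2d\lambda}$, and
$$\Pr[Y\ge2d\lambda+2\ln N]\le N^{-2}.$$
If this threshold is ever reached, the learner stops and outputs the zero test. This happens with probability at most $1/N$, and it enforces the memory bound.

For a given $j$, the probability that $\mathcal G$ misclassifies any of the at most $Nd$ candidate strings is at most $1/N$. So, conditioned on $F_J\ne0$, the learner ends with $\hat F_J=F_J$ with probability at least $\gamma-2/N$. Output the test that accepts $(j,y)$ when $\hat F_j$ is defined and $L(y_{\hat F_j})>1$. Its advantage is $\mathrm{TV}(P,Q)$ when $\hat F_j=F_j$, and zero otherwise. ∎

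## Appendix B. An Upper Bound for Uniform Arrivals

We complete the proof of Theorem 10 by constructing a plan of depth $m=\lceil C_0\ln(Nd)\rceil=e^{o(h)}$. Fix $\varepsilon\in(0,1)$.

**Tilted Distributions.** For $0<u\le1$, let $R_u$ be the distribution proportional to $QL^{1/u}$, and let $R_0$ be its limit as $u\to0$. The function $D(u)=\mathrm{KL}(R_u\|Q)$ is continuous and positive on $[0,1]$. From $\psi(u)=u\ln\mathbb E_QL^{1/u}$ we get $\psi'=-D$ and
$$
\mathbb E_{R_u}\ln L=\psi(u)+uD(u),\qquad\int_0^\zeta uD(u)\,du=\Psi(\zeta)-\zeta\psi(\zeta). \tag{6}
$$

Choose $\nu>0$, $\zeta\in[0,1]$ and $\tau\ge0$ such that
$$
\nu\psi(\zeta)=\beta,\qquad\nu^2\Psi(\zeta)+\tau\beta=1,\qquad\tau D(\zeta)\le\beta\ \text{ (with equality if }\zeta>0). \tag{7}
$$
Such a choice always exists:

- If $\beta=0$, take $\zeta=1$, $\tau=0$ and $\nu=\Gamma^{-1/2}$.
- If $\beta^2\ge D(0)$, take $\zeta=0$, $\tau=1/\beta$ and $\nu=\beta/\psi(0)$.
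- Otherwise, take $\nu=\beta/\psi(\zeta)$ and $\tau=\beta/D(\zeta)$. The expression $\nu^2\Psi(\zeta)+\tau\beta$ is less than one at $\zeta=0$ and tends to infinity as $\zeta\to1$, so it equals one for some $\zeta$.

Put $h'=(1-\varepsilon)h$, $n=\nu h'$ and $r=\lfloor(\nu\zeta+\tau)h'\rfloor$. Then $r=\Theta(h)$, so $1\le r\le m$ for large $T$. With $u_l=\min(l/n,\zeta)$, define
$$
G=\sum_{l=1}^r\mathbb E_{R_{u_l}}\ln L,\qquad Y_l=\sum_{l'=l}^rD(u_{l'}),\qquad Y_{r+1}=0.
$$
By (6), (7) and convergence of Riemann sums,
$$
\frac G{h'}\longrightarrow\nu\big(2\Psi(\zeta)-\zeta\psi(\zeta)\big)+\tau\big(\psi(\zeta)+\zeta D(\zeta)\big)=\frac1\nu+\nu\Psi(\zeta)\ge\Phi(\beta). \tag{8}
$$
The terms with $l'>\zeta n$ contribute at most $\beta h'+O(1)$ to any $Y_l$. Consequently,
$$
\sum_{l=1}^r\max(Y_l,\beta h')\le r\beta h'+\sum_{l\le\zeta n}l\,D(l/n)+O(r)=(1+o(1))h'^2,
$$
again by (6) and (7). Replacing $h'$ with $h$ on the left multiplies each term by at most $h/h'$. Thus
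$$
\sum_{l=1}^r\max(Y_l,\beta h)\le(1-\varepsilon+o(1))\ln T. \tag{9}
$$

**The Filter.** Let $R=R_{u_1}\times\dots\times R_{u_r}$. Let $A$ consist of the strings $z$ in the support of $R$ that satisfy
$$
\sum_{l'<l}\ln\frac{R_{u_{l'}}(z_{l'})}{Q(z_{l'})}\ge Y_1-Y_l-\varepsilon h\quad\text{for all }l\le r+1,
\qquad
\ln\frac{P(z)}{R(z)}\ge G-Y_1-\varepsilon h.
$$
Under $R$, each condition says that a sum of independent variables falls at most $\varepsilon h$ below its mean. The summands have uniformly bounded variances, because $\Sigma$ is finite, $x\ln^2x$ is bounded on $[0,1]$, and each $R_u$ is supported within the support of $P$. Kolmogorov's maximal inequality gives $R(A)\ge1/2$ for large $T$.

Changing measure, we find
$$p:=P(A)\ge\tfrac12e^{G-Y_1-\varepsilon h}\ge e^{-O(h)},\qquad Q(A_{l-1})\le e^{Y_l-Y_1+\varepsilon h}.$$
Therefore
$$
e^{-Y_l}Q(A_{l-1})\le2p\,e^{-G+2\varepsilon h}\qquad(1\le l\le r+1). \tag{10}
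$$

**The Schedule.** An *epoch* is a period of $3mk$ steps, divided into consecutive windows $I_1,\dots,I_{r+1}$ with
$$
|I_l|=\Big\lfloor\frac kr\,e^{-\max(Y_l,\beta h)}\Big\rfloor\qquad(l\le r).
$$
The first $r$ windows are nonempty for large $T$ and have total length at most $\min(W,k)$. Their identifiers are therefore all visible at every time in $I_1$.

Split the subpopulations into $B=\lceil e^{Y_1}\rceil=e^{O(h)}$ groups, each of size at most $k'=\lceil k/B\rceil\le2k/B$. Group $b\in\{0,\dots,B-1\}$ waits $\lfloor bk/B\rfloor$ steps and then runs $T'=\lfloor(N-k)/(3mk)\rfloor\ge T/(4m)$ consecutive epochs. At any time, at most $B|I_l|/k+1\le2Be^{-Y_l}$ groups are in window $l\le r$. The bound $2Be^{-Y_l}$ holds trivially for $l=r+1$.

A subpopulation is *lucky* in one of its epochs if it arrives in each of $I_1,\dots,I_r$. By (9), this has probability
$$
\rho=\prod_{l=1}^r\big(1-(1-1/k)^{|I_l|}\big)\ge\prod_{l=1}^r\frac{|I_l|}{2k}\ge T^{-1+\varepsilon-o(1)}.
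$$
For large $T$ we therefore have $\rho k'\ge1$ and $\sigma:=h/(\rho pT')\le1$. A group *uses* an epoch if at most $5\rho k'$ of its members are lucky.

For each lucky subpopulation in a used epoch, the plan independently starts a filter with probability $\sigma$, at that subpopulation's first arrival in $I_1$. The filter stays alive while its symbols, up to the first $r$, form a prefix of a string in $A$. It is dropped when the epoch ends. All these decisions depend only on the current view and the plan's coins.

**Error Analysis.** Condition on the arrival times of a lucky subpopulation $j$. Every other position is uniform over the remaining $k-1$ identifiers. By concavity of $x\mapsto1-(1-x)^{|I_l|}$, any other subpopulation is lucky with conditional probability at most $(k/(k-1))^r\rho\le2\rho$. Markov's inequality shows that the epoch is used with conditional probability at least $1/2$.

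Independently of the earlier windows, $j$ arrives at least $m$ times in $I_{r+1}$ with probability at least $1/2$. This follows from Chebyshev's inequality, since $|I_{r+1}|\ge2mk$. So in each epoch, a relevant feature is accepted by a filter that reads $m$ symbols with probability at least $\rho\sigma p/4=h/(4T')$. These events are independent across the epochs of $j$. The gain from such acceptances is at least $1-e^{-h/4}$.

**Space Analysis.** In window $l$, a filter has read at least $l-1$ symbols. For every time and every arrival sequence, (10) bounds the load by
$$
\sum_{l=1}^{r+1}2Be^{-Y_l}\cdot5\rho k'\cdot\sigma\,Q(A_{l-1})\le40(r+1)\,\frac{hk}{T'}\,e^{-G+2\varepsilon h}=\frac kT\,e^{-G+2\varepsilon h+o(h)}.
$$
Apply Theorem 13 without extra examples. The advantage tends to $\mathrm{TV}(P,Q)/2>\delta$, and the additive memory terms are negligible because $k,d\ge T^2$. Using (8) and letting $\varepsilon\to0$ proves the upper bound. ∎

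## Appendix C. Reductions to and from the Original Problem

Let $Q$ be a fair bit and let $P$ be constantly one. The core problem of Brown, Bun and Smith with at most one fixed feature differs from ours only in that each subpopulation's fixed value is a hidden random bit.

A learner for their problem solves ours after we complement the examples of a random set of subpopulations, which can be fixed by averaging. Conversely, run the learner of Appendix A with $\mathcal G=\{1^m\}$ on both the stream and its complement, and test the feature and value that are found. In each copy, a feature fixed to the opposite value adds at most one record per subpopulation and never passes $\mathcal G$. Theorem 10 therefore applies to their problem. Its lower bound also passes to agnostic learning of direct sums of dictators through their reduction, which preserves the arrival sequence.

**Corollary 14.** *Let $k=d=T^3$ and $N=kT$. Without any forecasts, two passes over $N$ examples solve the original core problem with at most one fixed feature, with constant advantage and memory*
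$$\frac{kd}T\,2^{-(1-o(1))\sqrt{2\log_2T}}.$$
*A one-pass learner with this memory and constant advantage needs at least $N\cdot2^{(1-o(1))\sqrt{2\log_2T}}$ examples.*

*Proof.* The first pass stores the identifiers in $N\lceil\log_2k\rceil$ bits, which is negligible for these parameters. The second pass runs the learner of Theorem 10 with full foresight. For the last claim, Brown, Bun and Smith prove that, when $k$ and $d$ are sufficiently large, a one-pass learner with constant advantage on $N'$ examples needs $\Omega(k^2d/N')$ bits. ∎
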